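\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of Identifiability\\ for Temporal Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian latent factors that move by sparse steps can be recovered from pairs of
nonlinearly generated images, up to a permutation and sign flips. The original proof of
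this theorem, by Klindt et al., combines Jacobian determinants, the Mazur--Ulam theorem
and Hadamard's inequality. We give a short proof that uses none of them. A likelihood
ratio shows that the map between two matching models preserves Euclidean lengths and
$L_\alpha$ distances. Such a map permutes the coordinate half-axes, and the coordinates
of any point can be read off from its nearest points on these half-axes. The proof takes
no derivatives and needs no theorem about isometries. It treats every shape parameter
$\alpha\neq2$ in the same way, including $\alpha<1$, and it applies to measurable
injective generators.
\end{abstract}

\section{Introduction}

A generative model is \emph{identifiable} if the distribution of its observations
determines its latent factors up to harmless symmetries. For nonlinear generators this
generally fails when observations are independent \citep{hp99}, but dependence across
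time can restore it. \citet{klindt} proved a particularly strong statement of this kind:
with a Gaussian first frame and generalized Laplace transitions of shape $\alpha<2$, only
the order and the signs of the factors remain undetermined.

The usual route to such a statement has three stages. One shows that the map $h$ between
two latent spaces is an isometry, then that it is affine, and finally that its matrix is a
signed permutation. The middle stage is a rigidity theorem in its own right.
\citet{klindt} take it from \citet{mu32}, whose result concerns normed spaces and so
applies for $\alpha\geq1$. The shapes that they fit to natural videos lie between $0.44$
and $0.69$, where an extension of that result is required.

We observe that the middle stage can be skipped. The map $h$ preserves both the $L_2$ and
the $L_\alpha$ length of a vector, and these agree exactly on the coordinate axes. This
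tells us what $h$ does on the axes before we know that it is linear. Distances to points
on the axes then determine $h$ everywhere else.

Our contribution is the resulting proof, which covers the whole theorem and uses only
basic measure theory and continuity. It also shows that two of the original hypotheses are
unnecessary: the generators need not be differentiable, and the two models need not be
assumed to share their transition parameters.

\section{Related Work -- Nonlinear ICA and Isometries}

Contrasting temporally adjacent pairs with independent pairs is the principle of
permutation-contrastive learning \citep{hm17}, and our likelihood ratio is a version of
that contrast. \citet{xi} showed that identifiability can be studied through
measure-preserving maps, without smooth generators. Recently, \citet{gao} used density
ratios and the locations of their peaks to identify models with real-analytic innovation
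densities, also without differentiating $h$. Generalized Laplace densities with
$\alpha<2$ are not in that class.

The closest work is \citet{klindt} itself, from which we keep two ideas. One is the
identity in Eq.~\eqref{eq:log}, together with its consequence that lengths and distances
are preserved; we derive both afresh. The other is the equality case in the comparison of
$L_2$ and $L_\alpha$ lengths. They apply it to the columns of a Jacobian after proving
affinity, while we apply it directly to latent points.

Several later papers revisit the theorem. \citet{zimmermann} prove a counterpart on convex
bodies for $\alpha\geq1$, $\alpha\neq2$. \citet{matthes} allow general marginals and every
$\alpha\neq2$, including $\alpha<1$, for differentiable generators. Both follow the three
stages above. \citet{ahuja} give alternative proofs in terms of the equivariances of the
transition mechanism. On the geometric side, the linear isometries of $L_p$ norms are
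classical \citep[see][]{liso}, and \citet{charzynski} and \citet{rolewicz} extended the
Mazur--Ulam theorem beyond normed spaces. Our proof relies on none of these results.
Appendix~\ref{app:compare} compares the arguments.

\section{Theory}

\subsection{Generative Model}

For $\alpha>0$ and $\z\in\R^d$, write $\|\z\|_\alpha=(\sum_i|z_i|^\alpha)^{1/\alpha}$.
A model $(g,\lambda,\alpha)$ consists of a generator $g:\R^d\to\R^N$, a rate $\lambda>0$
and a shape $\alpha>0$. It produces an image pair $(\x_{t-1},\x_t)$ according to
\begin{equation}\label{eq:model}
\x=g(\z),\qquad \z_{t-1}\sim\mathcal N(\mathbf 0,\mathbf I),\qquad
p(\z_t\mid\z_{t-1})=c\,\exp\big(-\lambda\|\z_t-\z_{t-1}\|_\alpha^\alpha\big),
\end{equation}
where $c=\big(\alpha\lambda^{1/\alpha}/(2\Gamma(1/\alpha))\big)^d$ normalizes the density.
This is the model of \citet{klindt}.\footnote{The constant printed there corresponds to
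writing $\lambda^\alpha$ in place of $\lambda$ in the exponent. Both conventions give the
same family of distributions.}

\subsection{Identifiability Proof}

\begin{theorem}\label{thm}
Let a ground-truth model $(g^*,\lambda,\alpha)$ and a learned model $(g,\lambda,\alpha)$
have injective, Lebesgue measurable generators, and let $\alpha\neq2$. If they produce the
same distribution of image pairs, then $g=g^*\circ\sigma$ almost everywhere for a signed
permutation $\sigma$ of the coordinates. If the generators are continuous, the equality
holds everywhere.
\end{theorem}

A function that is differentiable almost everywhere is Lebesgue measurable, so this
contains Theorem~1 of \citet{klindt}. Appendix~\ref{app:proof} gives the complete proof.
Its probabilistic half compares a temporal pair with two independent first frames. The
likelihood ratio between these is a property of the data, so both models must assign it
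the same value. Its logarithm consists of an $L_\alpha$ distance, which is symmetric in
the two frames, and a Euclidean length, which involves only one frame. Swapping the frames
separates the two, and so $h=(g^*)^{-1}\circ g$ preserves each. The geometric half shows
that only signed permutations do this.

\medskip\noindent\textbf{Intuition}\quad
Take $d=2$ and $\alpha=1$. The map $h$ preserves both the circle and the diamond of radius
$s$ about the origin, so it permutes the four points where they touch. As $s$ varies,
these points trace out the four half-axes. Now consider $\z=(3,-2)$. Its nearest point on
the right half-axis lies at distance $3$ from the origin, and its nearest point on the
lower half-axis lies at distance $2$. An isometry respects nearest points, so $h(\z)$ has
coordinates $3$ and $2$ along the images of those two half-axes.

\subsection{The Role of the Assumptions}

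The qualifier ``almost everywhere'' is also needed under the original hypotheses. If $g^*$
is the identity and $g$ exchanges two points and fixes all others, then both are injective
and differentiable almost everywhere, and they produce the same distribution. The original
proof excludes this example by treating $h=(g^*)^{-1}\circ g$ as continuous. Under that
assumption we also get equality everywhere, since Theorem~\ref{thm} gives $h=\sigma$ on a
dense set.

The condition $\alpha\neq2$ is necessary for $d\geq2$, because for $\alpha=2$ every
rotation preserves the latent distribution. In contrast, equality of the transition
parameters follows from the data, as we show in Appendix~\ref{app:param}.

\begin{corollary}\label{cor}
If two models $(g^*,\lambda^*,\alpha^*)$ and $(g,\lambda,\alpha)$ on $\R^d$ with
injective, Lebesgue measurable generators produce the same distribution of image pairs,
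then $\alpha=\alpha^*$ and $\lambda=\lambda^*$.
\end{corollary}

\section{Conclusion}

Identifiability in temporal sparse coding follows from three elementary facts. Likelihood
ratios do not depend on the parameterization, the $L_2$ and $L_\alpha$ unit spheres meet
only on the axes, and nearest points on the half-axes give the coordinates. Linearity
appears only in the last line of the proof. The shortcut uses the Gaussian marginal, which
supplies the Euclidean length, so it does not replace the results cited above for
arbitrary marginals or bounded latent spaces.

\appendix
\section*{Appendix}

\section{Formal Methods}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$g^*,\ g$ & Ground-truth and learned generators\\
$f^*,\ f$ & Their left inverses\\
$\mu$ & Distribution of the first image $\x_{t-1}$\\
$A$ & The signed basis vectors $\{\pm\be_1,\dots,\pm\be_d\}$\\
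$\ip{\z}{\ba}_+$ & Positive part of the Euclidean inner product\\
\bottomrule
\end{tabular}
\caption{Notation. Unless a measure is named, ``a.e.'' refers to Lebesgue measure, which
has the same null sets as the Gaussian.}
\end{table}

After changing the generators on null sets, we may assume that they are Borel and have
Borel left inverses $f,f^*:\R^N\to\R^d$, in the sense that $f(g(\z))=\z=f^*(g^*(\z))$
a.e.\footnote{By Lusin's theorem, there are compact sets $K_n$, with union $S$ of full
measure, such that each restriction $g|_{K_n}$ is continuous. Put $g=\mathbf 0$ off $S$,
and put $f=(g|_S)^{-1}$ on $g(S)$ and $f=\mathbf 0$ elsewhere. For every closed $F$, the
set $g(F\cap S)=\bigcup_n g(F\cap K_n)$ is a countable union of compact sets, so $f$ is
Borel. The same applies to $g^*$. Injectivity outside a null set is enough for this
construction, and it is not used again.}
Such a change affects neither the image distributions nor the a.e.\ conclusion.

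\subsection{Proof of Identifiability}\label{app:proof}

\noindent\textbf{Theorem~\ref{thm}.}
{\itshape Suppose that two models of the form \eqref{eq:model} satisfy the following:
\begin{enumerate}
\item[(i)] their generators $g^*$ and $g$ are injective and Lebesgue measurable;
\item[(ii)] they have the same rate $\lambda$ and the same shape $\alpha\neq2$;
\item[(iii)] they give the same distribution to $(\x_{t-1},\x_t)$.
\end{enumerate}
Then $g=g^*\circ\sigma$ a.e.\ for a signed permutation $\sigma$, with equality everywhere
if $g$ and $g^*$ are continuous.}

\medskip\noindent\emph{Proof.}
Let $h=f^*\circ g$, and let $\bu,\bv$ be independent standard Gaussian vectors. By (iii),
$g(\bu)$ and $g^*(\bu)$ have the same law $\mu$. Hence $h(\bu)$ is standard Gaussian.
Also $g^*(f^*(\x))=\x$ for $\mu$-a.e.\ $\x$, so $g=g^*\circ h$ a.e. We show that $h$
agrees a.e.\ with a signed permutation.

\medskip\noindent\emph{Step 1: lengths and distances are preserved.}
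Relative to the law of $(\bu,\bv)$, the latent pair $(\z_{t-1},\z_t)$ has density
\[
r(\bu,\bv)=c\,(2\pi)^{d/2}\exp\big(\tfrac12\|\bv\|_2^2-\lambda\|\bu-\bv\|_\alpha^\alpha\big).
\]
Therefore, for every Borel set $B$,
\[
\Pr[(\x_{t-1},\x_t)\in B]
=E\big[\mathbf 1_B(g(\bu),g(\bv))\,r(\bu,\bv)\big]
=\iint_B r(f(\x),f(\y))\,\mathrm d\mu(\x)\,\mathrm d\mu(\y).
\]
By (iii) the same formula holds with $f^*$ in place of $f$, so the two integrands agree
$\mu\otimes\mu$-a.e. Substituting $(\x,\y)=(g(\bu),g(\bv))$ gives
$r(\bu,\bv)=r(h(\bu),h(\bv))$ a.e., that is,
\begin{equation}\label{eq:log}
2\lambda\big(\|h(\bu)-h(\bv)\|_\alpha^\alpha-\|\bu-\bv\|_\alpha^\alpha\big)
=\|h(\bv)\|_2^2-\|\bv\|_2^2\qquad\text{a.e.}
\end{equation}
The left side is symmetric in $\bu$ and $\bv$, and the right side depends only on $\bv$.
So the right side is a.e.\ constant. Its mean is zero, because $h(\bv)$ and $\bv$ are both
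standard Gaussian. Thus, a.e.,
\begin{equation}\label{eq:iso}
\|h(\bv)\|_2=\|\bv\|_2,\qquad \|h(\bu)-h(\bv)\|_\alpha=\|\bu-\bv\|_\alpha .
\end{equation}

\medskip\noindent\emph{Step 2: removing the null set.}
(If $h$ is continuous, take $\sigma=h$ and skip this step.) Let $G$ be the set of $\bu$
such that $\|h(\bu)-h(\bw)\|_\alpha=\|\bu-\bw\|_\alpha$ for a.e.\ $\bw$. It has full
measure by Fubini's theorem. Given $\bu,\bv\in G$, choose points $\bw_n\to\bu$ that
satisfy this equality with both $\bu$ and $\bv$. Then $h(\bw_n)\to h(\bu)$, and so
$\|h(\bv)-h(\bu)\|_\alpha=\|\bv-\bu\|_\alpha$. Since $\|\cdot\|_\alpha$ and $\|\cdot\|_2$
are within constant factors of each other, $h|_G$ is Lipschitz and extends to a continuous
map $\sigma$ on $\R^d$. By continuity, $\sigma$ satisfies \eqref{eq:iso} everywhere.

\medskip\noindent\emph{Step 3: half-axes go to half-axes.}
By \eqref{eq:iso}, $\sigma$ is injective, fixes $\mathbf 0$, and preserves both
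$\|\cdot\|_2$ and $\|\cdot\|_\alpha$. The vectors with $\|\z\|_2=\|\z\|_\alpha=1$ are
exactly those of $A=\{\pm\be_1,\dots,\pm\be_d\}$. Indeed, for such a vector the numbers
$|z_i|^\alpha-z_i^2$ have a common sign and sum to zero, which forces $|z_i|\in\{0,1\}$
because $\alpha\neq2$. So for $\ba\in A$, the continuous function
$s\mapsto\sigma(s\ba)/s$ on $(0,\infty)$ takes values in the finite set $A$, and is
constant. Hence $\sigma$ permutes $A$, and $\sigma(s\ba)=s\,\sigma(\ba)$ for all $s\geq0$.

\medskip\noindent\emph{Step 4: nearest points give the coordinates.}
For $\z\in\R^d$ and $\ba\in A$ we now have
\[
\|\sigma(\z)-s\,\sigma(\ba)\|_\alpha=\|\z-s\ba\|_\alpha\qquad\text{for all }s\geq0 .
\]
Only one coordinate of $\z-s\ba$ depends on $s$, and its absolute value is
$|\ip{\z}{\ba}-s|$. So the right side has the unique minimizer $s=\ip{\z}{\ba}_+$. The
same reasoning applies to the left side, and therefore
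\begin{equation}\label{eq:plus}
\ip{\sigma(\z)}{\sigma(\ba)}_+=\ip{\z}{\ba}_+ .
\end{equation}
Choose $\bb\in A$ with $\sigma(\bb)=-\sigma(\ba)$. By \eqref{eq:plus}, the positive and
negative parts of $\ip{\sigma(\z)}{\sigma(\ba)}$ are $\ip{\z}{\ba}_+$ and
$\ip{\z}{\bb}_+$, so one of these always vanishes. At $\z=\ba+\bb$ both equal
$1+\ip{\ba}{\bb}$, which forces $\bb=-\ba$. Subtracting the two parts now gives
$\ip{\sigma(\z)}{\sigma(\ba)}=\ip{\z}{\ba}$ for all $\z$. Thus
$\sigma(\be_1),\dots,\sigma(\be_d)\in A$ are orthonormal and
$\sigma(\z)=\sum_i z_i\,\sigma(\be_i)$, so $\sigma$ is a signed permutation.

Since $h=\sigma$ a.e., we have $g=g^*\circ\sigma$ a.e. If the original generators are
continuous, this equality extends to every point.\hfill$\square$

\subsection{Identifiability of the Transition Parameters}\label{app:param}

\noindent\emph{Proof of Corollary~\ref{cor}.}
Let $k$ and $k^*$ be the densities of the innovations $\beps=\z_t-\z_{t-1}$ and
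$\beps^*=\z_t^*-\z_{t-1}^*$. Running Step~1 with each model's own ratio gives
\[
2\big(\log k(\bv-\bu)-\log k^*(h(\bv)-h(\bu))\big)=\|h(\bv)\|_2^2-\|\bv\|_2^2
\qquad\text{a.e.}
\]
The left side is still symmetric, so both sides vanish as before. Since
$(h(\z_{t-1}),h(\z_t))$ has the law of $(\z^*_{t-1},\z^*_t)$, the variables
$-\log k(\beps)$ and $-\log k^*(\beps^*)$ have the same law. Now
$-\log k(\beps)=-\log c+\sum_i\lambda|\varepsilon_i|^\alpha$, where the summands are
independent Gamma variables of shape $1/\alpha$ and scale $1$. Its variance is $d/\alpha$
and its mean is $d/\alpha-\log c$. Equal variances give $\alpha=\alpha^*$. Equal means
then give $c=c^*$, and hence $\lambda=\lambda^*$.\hfill$\square$

\section{Extended Comparisons}\label{app:compare}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Task & \citet{klindt} & This proof\\
\midrule
Show that $h$ is onto & Continuity and supports & Not needed\\
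Obtain Eq.~\eqref{eq:log} & Three changes of variables with Jacobians & Uniqueness of a density\\
Separate its two sides & Set $\bu=\bv$ & Swap $\bu$ and $\bv$\\
Handle null sets & Continuity of $h$ is taken as given & Step 2\\
Show that $h$ is affine & Mazur--Ulam theorem ($\alpha\geq1$) & Not needed\\
Find the permutation & Taylor expansion, unit determinant, & Comparison of lengths,\\
 & Hadamard's inequality, comparison of lengths & nearest points\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} sets our argument beside the original one. Step~2 is the only task
that we add, and it disappears if $h$ is taken to be continuous, as it is there.

Among the later results, Theorem~2 of \citet{matthes} is the closest, since it covers
every $\alpha\neq2$. It builds on their Theorem~1, whose proof, as they outline it, shows
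that $h$ preserves distances and then that such a map is affine. \citet{zimmermann}
likewise establish affinity (their Theorem~5) before identifying the permutation (their
Theorem~6). Steps~3 and~4 above replace both the affinity argument and the classification
of linear isometries. They never use the triangle inequality for $\|\cdot\|_\alpha$, which
is why $\alpha<1$ needs no separate treatment. The small-transition argument of
\citet[Appendix~A.8]{ahuja} takes another route: it linearizes an analytic $h$ and invokes
the linear ICA theorem of \citet{comon}. It allows more general innovations, but it needs
much more regularity and relies on that theorem to find the permutation.

\end{document}
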